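# On the Existence of Spatially Localized Dependence for Binary Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence-aware segmentation starts from a prescribed correlation kernel for the labels. However, a positive definite kernel need not be the correlation of any binary mask. We settle this existence question in the plane for the two classical compactly supported kernels. The **circular** kernel is not the correlation of any binary field, at any foreground probability. This holds without regularity, isotropy or mixing assumptions. The **spherical** kernel is exactly the correlation of a stationary isotropic binary field, at every sufficiently small foreground probability. The negative result follows from a rigidity argument: the covariance alone forces the boundary to consist of antipodal circular arcs, and every such boundary is too long. The positive result follows from a general construction with disjoint grains. We also show that the Gaussian kernel recently proposed for RankSEG is inconsistent with every nondegenerate probability map once its bandwidth exceeds 1.45 pixels.

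## 1 Introduction

The mask that maximizes expected Dice depends on the joint law of the labels. To use this dependence, Wang and Dai [1] replace conditional independence by *Spatially Localized Dependence* (SLD). Given the image, they assume

$$\operatorname{Corr}(Y_i,Y_j)=K(r(i,j)),$$

where $r(i,j)$ is the distance between pixels and $K$ is a Gaussian kernel. A guarantee under SLD has content only if some label distribution satisfies this equation. For their kernel and bandwidth, none does (Proposition 1).

The natural replacements are the circular and spherical kernels. They measure the overlap of two discs or two balls, so they vanish beyond a fixed range. Whether they can describe binary data is an old question in geostatistics, arising from Matheron's work on the consistency of covariance models [2]. Emery [3] studied both kernels for mosaics and indicator fields. Dubrule's survey [4] records the spherical case as undecided. General realizability criteria exist [5, 6, 7], but they require checking infinitely many inequalities. To our knowledge, neither kernel had been decided for general binary fields in the plane.

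This paper therefore asks: ***can a random binary mask in the plane have exactly circular, or exactly spherical, correlation?***

The two answers differ. Our contributions are:

- **Nonexistence for the circular kernel.** No binary field with constant foreground probability has circular correlation. The obstruction also holds on all sufficiently fine and large pixel grids.
- **Existence for the spherical kernel.** At low foreground probability, we realize every mean covariogram of bounded grains that includes enough small discs. This covers the spherical kernel and all its higher-dimensional analogues.
- **A test for arbitrary marginals.** A three-pixel inequality excludes Gaussian SLD even when the foreground probabilities vary across the image.

## 2 Preliminaries

We suppress the conditioning on the image. We write $|A|$ for area, $B(x,r)$ for the open disc of radius $r$, and $D_s$ for the closed disc of *diameter* $s$ centred at the origin.

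### 2.1 Admissible kernels

A kernel $K$ is **admissible at $p\in(0,1)$** if there are $\{0,1\}$-valued variables $(Y_x)_{x\in\mathbb R^2}$ such that

$$\mathbb EY_x=p,\qquad \operatorname{Cov}(Y_x,Y_y)=vK(x-y),\qquad v=p(1-p). \tag{1}$$

Let $h_n(r)$ be the volume of the intersection of two balls of diameter one in $\mathbb R^n$ with centres at distance $r$, normalized by $h_n(0)=1$. These functions are known as Euclid's hats [8]. They vanish for $r\ge1$ and are positive definite in the plane for $n\ge2$. For $r\le1$, the circular and spherical kernels are

$$h_2(r)=\frac2\pi\Big(\arccos r-r\sqrt{1-r^2}\Big),\qquad h_3(r)=1-\frac32r+\frac12r^3 .$$

**Theorem 1 (Euclid's hats in the plane).**

(a) *The kernel $h_2$ is not admissible at any $p\in(0,1)$.*

(b) *For every $n\ge3$ there is $p_n>0$ such that $h_n$ is admissible whenever $\min(p,1-p)\le p_n$. It is realized by a stationary isotropic union of disjoint discs, or by its complement.*

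**Corollary 1 (Pixel grids).** *Consider SLD on an $L\times L$ grid with constant marginal $p$ and kernel $h_n(r/\theta)$. For $n=2$, no label distribution exists once $\theta$ and $L/\theta$ exceed a constant depending on $p$. For $n\ge3$ and $\min(p,1-p)\le p_n$, one exists for all $L$ and $\theta$.*

### 2.2 The Gaussian kernel

For constant marginals, the failure of the Gaussian kernel is classical [2, 4]. Varying the marginals does not repair it.

**Proposition 1.** *If nonconstant binary variables satisfy $\operatorname{Corr}(Y_1,Y_2)=\operatorname{Corr}(Y_2,Y_3)=\rho>0$, then*

$$\operatorname{Corr}(Y_1,Y_3)\ge2-\rho^{-2}.$$

*Consequently, if three consecutive pixels in a row have probabilities in $(0,1)$, SLD with $K(r)=e^{-r^2/2\theta^2}$ requires $\theta\le\big(\log\frac{1+\sqrt5}2\big)^{-1/2}<1.45$.*

The experiments in [1] use $\theta=300$. Proposition 1 concerns the probabilistic interpretation of their rule and does not affect its measured performance.

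### 2.3 Challenges and main ideas

***The standard tests do not separate the kernels.*** For integers $b_i$ with odd sum, Matheron's inequalities at $p=1/2$ require $\sum b_ib_jK(x_i-x_j)\ge1$. Every $h_n$ satisfies them. Indeed, a sum $F=\sum b_i\mathbf 1_{B_i}$ of ball indicators is integer valued, so $\int F^2\ge|\int F|$. Moreover, sparse Poisson discs realize every $h_n$ with $n\ge2$ up to an error $O(p)$. The issue is whether this error can be removed exactly.

***Small discs absorb the error.*** Keeping grains disjoint creates a covariance deficit of order $p^2$. We cancel its long-range part by correlating small discs. We cancel the rest by changing the distribution of their sizes.

***One disc size leaves no freedom.*** The behaviour of $h_2$ at $r=0$ bounds the boundary curvature from above. Its singularity at $r=1$ bounds the curvature from below. The two bounds meet, and their equality case determines the local shape of the boundary.

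## 3 Construction

**Assumption 1 (Grains with small discs).** $Q$ is a finite measure on compact subsets of $\overline{B(0,1)}$ with $\int|A|\,Q(dA)=1$. For some $c>0$ and $0<\delta\le1/4$,

$$Q\ge[\,cs\,\mathbf 1_{s<4\delta}\,],$$

where $[m]$ denotes the image of $m(s)\,ds$ under $s\mapsto D_s$.

**Theorem 2 (Exact realization).** *Under Assumption 1, the kernel*

$$K(z)=\int|A\cap(A+z)|\,Q(dA)$$

*is admissible at every sufficiently small $p$. It is realized by a stationary union of disjoint grains, which is isotropic if $Q$ is carried by the discs $D_s$.*

By Theorem 1(a), the small discs cannot be omitted. Their weight can be arbitrarily small: the theorem applies to $(1-\varepsilon)h_2+\varepsilon h_3$ for every $\varepsilon\in(0,1]$.

The construction uses two lemmas. The first is a marked version of a construction of Ambartzumian and Sukiasian [9] and of Kuna, Lebowitz and Speer [10]. The second is an Abel inversion.

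**Lemma 1 (Prescribed pair correlation).** *For $\delta,L,M>0$ there is $p_0>0$ with the following property. Let $Q'$ be a measure of mass at most $M$ on a standard Borel mark space. Let $g$ be a measurable, symmetric, translation-invariant function of two marked points. Suppose that $0\le g\le M$, that $g=0$ at distances at most $\delta$, and that $g=1$ at distances above $L$. For $p\le p_0$, there is a unique point process whose correlation functions with respect to $p\,dx\,dQ'$ are $\prod_{i<j}g(\zeta_i,\zeta_j)$.*

**Lemma 2 (Expansion in discs).** *Let $T$ be smooth and radial, constant near the origin, and zero for $|z|\ge4\delta$. Then*

$$T(z)=\int_0^{4\delta}m(s)\,|D_s\cap(D_s+z)|\,ds\qquad\text{with}\quad|m(s)|\le Cs .$$

## 4 Rigidity Analysis of the Circular Kernel

Suppose that (1) holds with $K=h_2$. The laws satisfying (1) form a compact convex set on which translations act affinely. By the Markov–Kakutani theorem, we may take $Y$ stationary. It is continuous in probability, so we may take it jointly measurable and regard it as a random element of $L^1_{\rm loc}$. We identify $Y$ with its foreground set.

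### 4.1 The boundary

For a translation-covariant function $F$ on the boundary, let $\langle F\rangle$ be the expected integral of $F$, with respect to length, over the part of the boundary in $[0,1]^2$. Thus $\lambda=\langle1\rangle$ is the boundary length per unit area.

**Lemma 3 (Regularity).** *Almost surely, after changing $Y$ on a null set, its boundary $\Gamma$ is a closed subset of the plane and an embedded $C^1$ one-dimensional manifold. The labels on its two sides differ. Its normal is locally absolutely continuous. Its curvature vector $k$, with $\kappa=|k|$, satisfies*

$$\lambda=4p(1-p),\qquad\langle\kappa^2\rangle\le4\lambda .$$

For smooth boundaries, the link between curvature and the cubic term of the covariance is known [11, 12]. Here the regularity is itself a conclusion. The idea that near equality in the triangle inequality forces half-spaces also appears in [13].

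Where $\kappa(y)>0$, define $y^*=y+k(y)/\kappa(y)$.

**Lemma 4 (Antipodes).** *Almost surely, almost every $y\in\Gamma$ satisfies $\kappa(y)=2$, $y^*\in\Gamma$ and $y^{**}=y$.*

***Intuition.*** The singularity of $h_2$ at one requires many boundary pairs at distances just below one. Counting them gives $\lambda\le\langle\sqrt{(\kappa-1)_+}\rangle$. Since $\sqrt{(\kappa-1)_+}\le\kappa/2$, Lemma 3 forces equality.

### 4.2 Arcs, hinges and rulers

Lemma 4 does not force full circles. The curvature can change sign, as it does in wavy stripes made of quarter circles. From now on, a *circular arc* has radius $1/2$.

**Lemma 5 (Arcs).** *Almost every point of $\Gamma$ is interior to a circular arc in $\Gamma$. A maximal circular arc is either a full circle or has angle less than $\pi$. In the second case, its antipodal arc is also a maximal arc of $\Gamma$, and at each endpoint $\Gamma$ continues along a circular arc of opposite curvature.*

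A **hinge** $(c,u,w)$ is such a pair of antipodal maximal arcs, running counterclockwise from $c\pm u/2$ to $c\pm w/2$. The unit vectors $u,w$ are defined up to a common sign. Their angle $\varphi\in(0,\pi)$ equals the total length of the two arcs.

At $c+u/2$, the boundary continues counterclockwise around $c+u$. Hence $c+u$ is the centre of a hinge with initial direction $u$. The same holds at $c-u$, and by induction throughout $c+\mathbb Zu$. We call this sequence of hinges a **first ruler**. Likewise, the hinges with centres in $c+\mathbb Zw$ and terminal direction $w$ form a **second ruler**. Each hinge belongs to exactly one ruler of each kind, and two rulers of different kinds share at most one hinge.

### 4.3 The length of the boundary

The *intensity* of a family of hinges is the expected number of their centres per unit area. It could be infinite, because angles can be arbitrarily small. The next lemma controls this possibility.

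**Lemma 6 (Small hinges).** *The hinges can be divided covariantly into good and bad ones, so that the bad hinges have finite intensity and all good hinges on any one ruler have the same angle.*

**Lemma 7 (Length).** *In almost every ergodic component of $Y$, the boundary length per unit area is $4p$ or $4(1-p)$ if there are no hinges. It exceeds $1$ if there are hinges.*

In every case the length exceeds $4p(1-p)$, the average required by Lemma 3. This contradiction proves Theorem 1(a).

## 5 Conclusion

Among the Euclid's hats that are positive definite in the plane, the circular kernel is the only one that is never a binary correlation. The spherical kernel gives a consistent SLD model for a rare foreground of constant probability.

Our construction gives no useful numerical value for $p_3$ and does not decide the spherical kernel at balanced foreground probabilities. We also leave open the spherical kernel in three dimensions, and both kernels under nonconstant probability maps.

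## Appendix A: Proofs

### A.1 Proof of Proposition 1

Put $q=\mathbb EY_2$ and $\nu_i^2=\operatorname{Var}Y_i$. For $i=1,3$, let

$$a_i=\mathbb P(Y_i=0\mid Y_2=1),\qquad b_i=\mathbb P(Y_i=1\mid Y_2=0).$$

The two regression slopes between $Y_i$ and $Y_2$ have product $\rho^2$. One is $1-a_i-b_i$ and the other lies in $(0,1]$. Thus $a_i,b_i\le1-\rho^2$. Also

$$qa_i(1-a_i)+(1-q)b_i(1-b_i)=\mathbb E\operatorname{Var}(Y_i\mid Y_2)=\nu_i^2(1-\rho^2),$$

so $qa_i^2+(1-q)b_i^2\le\nu_i^2(1-\rho^2)^2/\rho^2$.

Given $Y_2=1$ or $Y_2=0$, the covariance of $Y_1,Y_3$ is at least $-a_1a_3$ or $-b_1b_3$, respectively. The law of total covariance and Cauchy–Schwarz give

$$\operatorname{Corr}(Y_1,Y_3)\ge\rho^2-(1-\rho^2)^2/\rho^2=2-\rho^{-2}.$$

For the Gaussian kernel, put $t=\rho^2=e^{-1/\theta^2}$. The left side is $t^2$, so $(t-1)(t^2+t-1)\ge0$. Hence $t\le(\sqrt5-1)/2$. ∎

### A.2 Proof of Lemma 1

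By packing, there is $b=b(\delta,L,M)\ge1$ such that $\prod_ig(\zeta,\zeta_i)\le b$ whenever the $\zeta_i$ are $\delta$-separated. Consequently $\prod_{i<j\le l}g(\zeta_i,\zeta_j)\le b^l$ for every configuration.

We use the following case of [14, Theorem 2.1]. Under this bound, suppose a finite signed measure $m$ satisfies $eb^2\sup_\zeta\int|g(\zeta,\cdot)-1|\,d|m|\le1$. Then

$$Z(m)=\sum_{l\ge0}\frac1{l!}\int\prod_{i<j}g\;dm^{\otimes l}$$

is the exponential of an absolutely convergent real series. In particular, $Z(m)>0$.

In a bounded window $W$, define Janossy densities with respect to $p\,dx\,dQ'$ by

$$J_W(\zeta_1,\dots,\zeta_l)=\prod_{i<j}g(\zeta_i,\zeta_j)\;Z\Big(-p\,\mathbf 1_W\prod_ig(\zeta_i,\cdot)\,dx\,dQ'\Big).$$

They are nonnegative if $eb^3pM(M+1)\pi L^2\le1$. The hard core makes all sums finite. Inclusion–exclusion shows that these densities have total mass one and the stated correlation functions, and that the correlation functions determine the law. The laws in different windows are therefore consistent and define a unique process. ∎

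### A.3 Proof of Lemma 2

The function $a(t)=-T'(\sqrt t)$ is smooth on $[0,\infty)$ and vanishes for $t\ge16\delta^2$. Set

$$b(t)=\frac2\pi\int_t^\infty\frac{a''(y)}{\sqrt{y-t}}\,dy,\qquad m(s)=2s\,b(s^2).$$

Then $b$ is bounded and vanishes for $t\ge16\delta^2$. By Fubini,

$$\int_r^\infty m(s)\sqrt{s^2-r^2}\,ds=\int_{r^2}^\infty a''(y)(y-r^2)\,dy=-T'(r).$$

The derivative of $|D_s\cap(D_s+z)|$ in $r=|z|$ is $-\sqrt{(s^2-r^2)_+}$. Integrating from $r$ to infinity proves the claim. ∎

### A.4 Proof of Theorem 2

**Step 1: Choose the grain sizes.** Define

$$Q_0=[\tfrac c4s\mathbf 1_{s<\delta}],\qquad\alpha=\int|A|\,dQ_0,\qquad\eta=\alpha^{-1}\int\mathbf 1_A\,dQ_0 .$$

Then $\eta$ is a radial probability density supported in $|z|\le\delta/2$. Choose a smooth radial $\chi$ with values in $[0,1]$, equal to zero for $|z|\le2\delta$ and to one for $|z|\ge3\delta$. The function

$$T=\eta*\eta*(1-\chi)$$

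is smooth, equals one for $|z|\le\delta$, and vanishes for $|z|\ge4\delta$.

Take $m$ from Lemma 2 and put $Q_p=(1-p)Q+p[m]$. For small $p$, Assumption 1 gives $Q_p\ge Q_0$. Moreover,

$$\int|A\cap(A+z)|\,dQ_p=(1-p)K(z)+pT(z),\qquad\int|A|\,dQ_p=1 .$$

Use a mark space with two parts, carrying $Q_0$ and $Q_p-Q_0$. Call the grains from the first part *small*.

**Step 2: Choose the pair correlation.** Put $\Phi=\int\mathbf 1_A\,dQ_p$, $\check\Phi(z)=\Phi(-z)$ and

$$G=\Phi*\check\Phi*\mathbf 1_{B(0,4)}.$$

Then $G$ is even, $0\le G\le1$, and $G=1$ on $B(0,2)$. For two grains with displacement $z$, define

$$g=1-(\eta*\eta*\mathbf 1_{B(0,4)})(z)+\alpha^{-2}\chi(z)G(z)\,\mathbf 1\{\text{both are small}\}.$$

We have $0\le g\le1+\alpha^{-2}$, and $g=1$ for $|z|>6$. Also $g=0$ for $|z|\le2\delta$. Unless both grains are small, $g=0$ for $|z|\le3$.

Lemma 1 therefore applies for small $p$, with constants independent of $p$, and the resulting grains are disjoint. Uniqueness gives stationarity, and gives isotropy when all grains are centred discs.

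**Step 3: Compute the covariance.** Let $Y$ indicate the union of the grains. Disjointness gives $\mathbb EY_0=p$ and

$$\mathbb EY_0Y_z=p\big((1-p)K+pT\big)(z)+p^2\big(1-\eta*\eta*G+\eta*\eta*(\chi G)\big)(z).$$

Since $(1-\chi)G=1-\chi$, the second bracket equals $1-T$. Hence $\mathbb EY_0Y_z=p^2+p(1-p)K(z)$. ∎

### A.5 Proof of Lemma 3

We use standard facts on sets of finite perimeter from [15].

**Step 1: Two moment identities.** We have $h_2'(r)=-\frac4\pi\sqrt{1-r^2}$ for $r\le1$. Thus $\mathbb E|Y_{te}-Y_0|/t\to8v/\pi$ for every unit vector $e$. By the characterization of variation through difference quotients, $Y$ almost surely has locally finite perimeter (see also [6]). Write

$$\mu=DY=n\sigma,$$

where $\sigma$ is length on the reduced boundary and $n$ is the inner normal. The same characterization gives $\langle|n\cdot e|\rangle=8v/\pi$. Averaging over $e$ yields $\lambda=4v$.

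For smooth, compactly supported, radial $\psi$, integration by parts and stationarity give

$$\langle n\cdot(\psi*\mu)\rangle=-v\int h_2\,\Delta\psi=-2\lambda\int_0^1\psi'(r)\,r\sqrt{1-r^2}\,dr. \tag{2}$$

Since $\psi*\mu=\nabla\psi*Y$, the identity between the outer terms extends to Lipschitz $\psi$.

Let $H_x=\{z:(z-x)\cdot n(x)>0\}$ and

$$\beta(x,r)=\int_{B(x,r)\cap(Y\triangle H_x)}|(z-x)\cdot n(x)|\,dz .$$

For $\psi(z)=(r^2-|z|^2)_+/2$, we have $n\cdot(\psi*\mu)=\frac23r^3-\beta(\cdot,r)$. Hence, as $r\to0$,

$$\langle\beta(\cdot,r)\rangle=2\lambda\int_0^rt^2\big(1-\sqrt{1-t^2}\big)dt=\frac\lambda5r^5+O(r^7). \tag{3}$$

**Step 2: Uniform flatness.** Sum (3) over dyadic radii and use the monotonicity of $\beta$ in $r$. Almost surely, on every bounded region $W$,

$$\int_W\beta(x,r)\,d\sigma(x)\le Cr^{4.5}\qquad(r\le1).$$

In this step and the next, constants may depend on the sample and the region.

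We claim that for every $z$ in the region and every small $r$, some half-plane $H(z,r)$ satisfies

$$|(Y\triangle H(z,r))\cap B(z,r)|\le Cr^{2.2}. \tag{4}$$

If $\sigma(B(z,r))\le r^{1.1}$, this follows from the relative isoperimetric inequality, with a half-plane that contains or misses the disc. Otherwise some boundary point $x\in B(z,r)$ has $\beta(x,2r)\le Cr^{3.4}$. Splitting at distance $t=r^{1.2}$ from $\partial H_x$ bounds the mismatch with $H_x$ by $8rt+\beta(x,2r)/t\le Cr^{2.2}$.

We need one elementary fact. Suppose two half-planes differ in $B(z,r)$ by area at most $\varepsilon r^2$, with $\varepsilon$ small, and one boundary passes within $r/2$ of $z$. Then their normals differ by $O(\varepsilon)$, and their signed distances from $z$ differ by $O(\varepsilon r)$.

Let $z$ lie in the reduced boundary. By De Giorgi's blow-up theorem, $\partial H(z,r)$ passes within $o(r)$ of $z$, and its normal tends to $n(z)$. Compare successive dyadic radii, starting from arbitrarily small ones. If the distance at radius $r$ is at most $r/2$, then at radius $2r$ it is at most $r/2+Cr^{1.2}\le r$. The comparison thus continues up to a radius independent of $z$. Summing the geometric errors shows that (4) holds with $H(z,r)=H_z$.

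**Step 3: The boundary is a curve.** Compare $H_z$ and $H_{z'}$ at radius $2|z-z'|$. For nearby points of the reduced boundary, this gives

$$|n(z)-n(z')|\le C|z-z'|^{0.2},\qquad|(z'-z)\cdot n(z)|\le C|z-z'|^{1.2}.$$

These bounds, and (4) with $H_z$, extend to $\Gamma=\operatorname{supp}\sigma$.

Take a small square centred at $z\in\Gamma$, with $n(z)$ vertical. In this square, $\Gamma$ lies in a graph of small slope. The field $Y$ is almost everywhere constant on each component of the complement of $\Gamma$. By (4), its values near the top and bottom of the square differ. Every vertical segment must therefore meet $\Gamma$. So $\Gamma$ is a complete $C^1$ graph there, separating the two labels.

**Step 4: Curvature.** Let $f$ be such a graph and put $d(s,t)=f(s+t)-f(s)-tf'(s)$. Then

$$\beta((s,f(s)),r)\ge c\int_{|t|<r/2}d(s,t)^2\,dt .$$

The functions $24r^{-3}\int_{|t|<r/2}d(s,t)\,dt$ converge to $f''$ as distributions. By (3), Fatou's lemma and Cauchy–Schwarz, they are almost surely locally bounded in $L^2$ along a subsequence. Hence $f''\in L^2_{\rm loc}$.

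Wherever $f'$ is differentiable,

$$r^{-5}\beta(x,r)\longrightarrow\int_{-1}^1\tfrac12(\kappa t^2/2)^2\,dt=\kappa^2/20 .$$

Fatou's lemma and (3) now give $\langle\kappa^2\rangle\le4\lambda$. ∎

### A.6 Proof of Lemma 4

Choose a smooth $\Psi\ge0$, compactly supported in $(0,1)$, with $\int_{\mathbb R}\Psi(t^2/2)\,dt=1$. For $\varepsilon<1/2$, set

$$\psi_\varepsilon(z)=\varepsilon^{-1/2}\Psi\big((1-|z|)/\varepsilon\big).$$

Integrating by parts in (2) gives

$$\langle n\cdot(\psi_\varepsilon*\mu)\rangle=2\lambda\int_0^1\psi_\varepsilon(r)\frac{1-2r^2}{\sqrt{1-r^2}}\,dr\longrightarrow-\lambda. \tag{5}$$

**Step 1: A pointwise limit.** The maps $P_\pm(y)=y\pm n(y)$ are locally absolutely continuous along $\Gamma$. The points where their derivatives vanish or do not exist have images of zero length. Fix $x\in\Gamma$ outside these images.

At a point $y\in\Gamma$ with $|y-x|=1$, consider the distance to $x$ as a function of arc length. If its derivative vanishes, then $x=P_\pm(y)$ for one choice of sign. Its second derivative is then $1-(x-y)\cdot k(y)$, whose absolute value is $|P_\pm'(y)|\ne0$. All these points $y$ are therefore isolated, and there are finitely many.

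A transversal intersection contributes $O(\sqrt\varepsilon)$ to $\psi_\varepsilon*\sigma(x)$. A local minimum of the distance contributes zero. A local maximum occurs exactly when $\kappa(y)>1$ and $x=y^*$, and its second derivative is $1-\kappa(y)$. Rescaling arc length by $\sqrt\varepsilon$ yields

$$\psi_\varepsilon*\sigma(x)\longrightarrow J(x):=\sum_{y:\ \kappa(y)>1,\ y^*=x}(\kappa(y)-1)^{-1/2}. \tag{6}$$

**Step 2: Passing to the expectation.** We show that $\lambda\le\langle J\rangle$. The Fourier estimate below is the annulus estimate familiar from [16].

Let $\Gamma_M$ consist of the $x\in\Gamma$ such that $\sup_\varepsilon\psi_\varepsilon*\sigma(x)\le M$ and $\sigma(B(x,r))\le Mr$ for all $r\le4$. Put

$$\mu_1=\mathbf 1_{\Gamma_M}\mu,\qquad\mu_2=\mu-\mu_1,$$

and let $\lambda_i$ be the intensity of $|\mu_i|$. By (6) and Lemma 3, $\lambda_2\to0$ as $M\to\infty$.

Convolutions of $\mu$ with test functions are bounded, because $Y$ is bounded. The same holds for $\mu_1$, because $|\mu_1|(B(z,r))\le2Mr$ for all $z$ and all $r\le2$. Thus $\mu_1,\mu_2$ are jointly stationary random distributions with second moments. Let $S_{ij}$ be their spectral measures, summed over the two coordinates. For radial test functions $\psi$, the intensity of $(\psi*\mu_j)\cdot d\mu_i$ is $\int\widehat\psi\,dS_{ij}$.

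Choose a nonzero smooth radial $\omega\ge0$, supported in $B(0,1)$, with $\widehat\omega\ge0$. Put $\omega_\rho=\rho^{-1}\omega(\cdot/\rho)$. For $\rho\le1$,

$$|\omega_\rho*\mu|\le\|\nabla\omega\|_1,\qquad|\omega_\rho*\mu_1|\le2M\|\omega\|_\infty .$$

So both $\omega_\rho*\mu_i$ are bounded uniformly in $\rho$. At each $x\in\Gamma$, we also have

$$|\omega_\rho*\mu_i(x)|\le\omega_\rho*\sigma(x)\longrightarrow\int_{\mathbb R}\omega(t,0)\,dt\qquad(\rho\to0).$$

The reverse Fatou lemma gives $\limsup_{\rho\to0}\int\rho\,\widehat\omega(\rho\xi)\,dS_{ii}\le C\lambda_i$. Hence

$$\limsup_{R\to\infty}S_{ii}(B(0,R))/R\le C\lambda_i,$$

with $C$ independent of $M$.

The Fourier transform of length on a circle decays like $|\xi|^{-1/2}$. Applying this to $\psi_\varepsilon$ and $\Delta\psi_\varepsilon$ gives

$$|\widehat\psi_\varepsilon(\xi)|\le C\varepsilon^{1/2}(1+|\xi|)^{-1/2}(1+\varepsilon|\xi|)^{-2}.$$

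Summing over dyadic annuli, we get $\limsup_{\varepsilon\to0}\int|\widehat\psi_\varepsilon|\,dS_{ii}\le C\lambda_i$.

Now expand the left side of (5) using $\mu=\mu_1+\mu_2$. By Cauchy–Schwarz for spectral measures, the terms involving $\mu_2$ have limiting size at most $C\sqrt{\lambda\lambda_2}$. The remaining term is bounded by $\langle\mathbf 1_{\Gamma_M}\,\psi_\varepsilon*\sigma\rangle$, to which dominated convergence applies. Thus

$$\lambda\le\langle J\rangle+C\sqrt{\lambda\lambda_2}.$$

Let $M\to\infty$.

**Step 3: Equality.** Let $P=\{y:\kappa(y)>1,\ y^*\in\Gamma\}$. At $y\in P$, the relevant map $P_\pm$ has speed $\kappa-1$. The area formula and stationarity give $\langle J\rangle=\langle\mathbf 1_P\sqrt{\kappa-1}\rangle$. Therefore

$$\lambda\le\langle\mathbf 1_P\sqrt{\kappa-1}\rangle\le\tfrac12\langle\mathbf 1_P\kappa\rangle\le\tfrac12\sqrt{\langle\mathbf 1_P\rangle\langle\kappa^2\rangle}\le\lambda .$$

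Equality holds throughout, so $P$ has full length and $\kappa=2$ almost everywhere.

It remains to prove $y^{**}=y$. Parametrize a piece of $\Gamma$ by arc length as $\gamma(s)$, with tangent $\tau$ and either continuous unit normal $N$. Put

$$E=\{s:k=2N\},\qquad f=\gamma+N. \tag{7}$$

The map $f$ is Lipschitz. Almost everywhere on $E$, we have $f\in\Gamma$ and $f'=-\tau$. At almost every density point $s$ of $E$, the tangent of $\Gamma$ at $f(s)$ is therefore parallel to $\tau(s)$. By the area formula, the curvature at $f(s)$ exists for almost every $s\in E$. Differentiating the tangent identity along $E$ shows that this curvature vector is $-k(\gamma(s))$. Hence $y^{**}=y$ almost everywhere. ∎

### A.7 Proof of Lemma 5

Since $\Gamma$ is closed, Lemma 4 shows that it contains the antipode of each of its circular arcs. So an arc of angle at least $\pi$ extends to a full circle, and antipodes of maximal arcs are maximal.

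Use the notation (7). Let $s_0$ be a point such that $E$ has positive measure in each of its neighbourhoods. By continuity, $f(s_0)\in\Gamma$, and near that point $\Gamma$ is a graph over the direction $\tau(s_0)$.

On a small interval around $s_0$, put $F(s)=f(s)\cdot\tau(s_0)$. Almost everywhere, $F'<0$ on $E$. Off $E$ we have $f'=3\tau$, so $F'>0$. By Lemma 4, $F$ is injective on $E$ after removing a null set. Thus almost every level is crossed downward at most once.

We claim that for $a<b$ in this interval, the open set

$$U=\{s\in(a,b):F(b)<F(s)<F(a)\}$$

lies in $E$ up to a null set. Otherwise there are $t<t'$ in $U$ with $F(t)<F(t')$. Every level between these two values is then crossed downward in both $(a,t)$ and $(t',b)$, a contradiction.

If $F'(s_0)<0$, choose $a<s_0<b$ close to $s_0$. Then $s_0\in U$, so $\gamma(s_0)$ is interior to a circular arc. Using both choices of $N$ proves the first assertion.

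Now suppose that a maximal arc begins at $s_0$, with $(s_0,b)\subset E$. If $F(a)>F(s_0)$ for some nearby $a<s_0$, the claim extends the arc past $s_0$, which is impossible. Hence $F$ takes values in $(F(b),F(s_0)]$ just to the left of $s_0$. The arc already crosses these levels downward. So $E$ is null in a left neighbourhood of $s_0$, which is therefore an arc of opposite curvature. Reversing the parameter treats the other endpoint. ∎

### A.8 Proof of Lemma 6

All radii below are smaller than a suitable absolute constant. Call $x\in\Gamma$ **$r$-crowded** if some point of $\Gamma\cap B(x,r)$ is more than $1/4$ away from $x$ along $\Gamma$. Points on different components are infinitely far apart along $\Gamma$.

Since $\kappa\le2$, a subarc of length $t\le1/2$ has chord at least $t/2$. This has two consequences.

- If $x$ is not $r$-crowded, then $\Gamma\cap B(x,r)$ lies within arc distance $2r$ of $x$.
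- If $x$ is $r$-crowded, then every point within arc distance $r'$ of $x$ is $(r+r')$-crowded.

Fix a small absolute constant $\varphi_0$. Call a hinge $(c,u,w)$ **good** if $\varphi\le\varphi_0$ and none of the points

$$c+a/2,\qquad c+3a/2,\qquad a\in\{\pm u,\pm w\},$$

is $10\varphi$-crowded.

**Step 1: Crowded points are rare.** Let $N_t$ count the crossings of $\Gamma$ by a fixed segment of length $t$ and direction $e$. By stationarity and the area formula, the crossings are almost surely transversal and $\mathbb EN_t=8vt/\pi$. Also

$$\mathbb P(N_t\text{ is odd})=2v(1-h_2(t))=8vt/\pi-O(t^3).$$

Hence

$$\mathbb E[N_t;N_t\ge2]\le2\,\mathbb E\big[N_t-\mathbf 1\{N_t\text{ is odd}\}\big]=O(t^3).$$

Let $A_e$ be the set of $x\in\Gamma$ whose line in direction $e$ meets $\Gamma$ again within distance $11r$. Counting these points in the middle third of a segment of length $33r$ gives $\langle|n\cdot e|\mathbf 1_{A_e}\rangle=O(r^2)$.

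Suppose $x$ is $r$-crowded, with witness $z$. The nearly straight subarc of length $20r$ centred at $z$ avoids $x$ and subtends an angle of at least $2$ from $x$. Thus $\int|n(x)\cdot e|\mathbf 1_{A_e}(x)\,de$ is bounded below by a positive constant. Integrating over $e$ gives

$$\langle\mathbf 1\{r\text{-crowded}\}\rangle=O(r^2). \tag{8}$$

**Step 2: Bad hinges have finite intensity.** Hinges with $\varphi>\varphi_0$ have intensity at most $\lambda/\varphi_0$. Consider the bad hinges with $r<\varphi\le2r\le\varphi_0$.

If some $c+a/2$ is $10\varphi$-crowded, the arc of the hinge ending there consists of $21r$-crowded points. These arcs have disjoint interiors and length greater than $r/2$. By (8), such hinges have intensity $O(r)$.

For each remaining hinge, some $c+3a/2$ is $10\varphi$-crowded. Charge the hinge to the subarc of length $r$ centred there. This subarc also consists of $21r$-crowded points.

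The charged subarcs have bounded overlap. Indeed, suppose two meet and their vectors $a,a'$ point to the same side of $\Gamma$. Then $|a-a'|\le2r$, so $c+a/2$ and $c'+a'/2$ are within distance $3r$. An arc of the second hinge thus lies within $4r$ of the uncrowded point $c+a/2$. It therefore lies in a fixed subarc of length $16r$, which holds at most $32$ such arcs.

By (8), these hinges also have intensity $O(r)$. Summing over dyadic $r$ gives a finite total.

**Step 3: A good hinge completes a rhombus.** Let $(c,u,w)$ be good. We show that

$$(c+u,u,w)\quad\text{and}\quad(c+w,u,w)\quad\text{are hinges.} \tag{9}$$

Call $u$ the upward direction. Measure abscissas along $u^\perp$, the counterclockwise rotation of $u$ by a right angle. Within distance $10\varphi$ of $c+u/2$ and $c+3u/2$, the boundary lies in nearly horizontal graphs $\Gamma_0$ and $\Gamma_1$, respectively.

Along either graph, and for either normal $N$, the point $\gamma+N/2$ has velocity $0$ or $2\tau$. Hence the centres of successive maximal arcs curving toward $N$ have strictly increasing abscissas.

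Let $S$ be the part of $\Gamma_1$ from $c+3u/2$ to $c+3w/2$. Its length is at most $2\varphi$. It begins with a downward-curving arc centred at $c+u$ and ends with one centred at $c+w$.

Suppose that $S$ contains a third downward-curving maximal arc. Its centre has abscissa strictly between those of $c+u$ and $c+w$. Its antipode lies within $6\varphi$ of $c+u/2$, so it is an upward-curving arc of $\Gamma_0$. But on $\Gamma_0$, the upward-curving arcs centred at $c+u$ and $c+w$ are consecutive, since only the arc centred at $c$ separates them. This contradicts the ordering of centres.

The middle of $S$ is therefore a single upward-curving arc. Its centre lies above $\Gamma_1$, at distance one from both $c+u$ and $c+w$. That centre is $c+u+w$, which proves (9).

**Step 4: Equal angles.** Suppose that $(c,u,w)$ and $(c',u,w')$ are good hinges on one first ruler, with $\varphi<\varphi'$. By (9), $c+w+\mathbb Zu$ carries a first ruler. So $\Gamma$ passes through

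$$y=c'+w-u/2$$

with normal $\pm u$. This point is within $\varphi$ of $c'+u/2$, so it lies on the graph through $c'+u/2$. Its abscissa relative to that point is $\sin\varphi\in(0,\sin\varphi')$.

Apply (9) to the second hinge. Over $[0,\sin\varphi']$, the graph consists of two circular arcs of angle $\varphi'$, joining $c'+u/2$, $c'+w'/2$ and $c'+w'-u/2$. Their normal equals $\pm u$ only at the two outer endpoints. This contradicts the normal at $y$. Reflection gives the same conclusion for second rulers. ∎

### A.9 Proof of Lemma 7

The covariance has compact support, so spatial averages of $Y$ converge to $p$ in $L^2$. Almost every ergodic component therefore has foreground fraction $p$. It also has finite boundary intensity and finite intensity of bad hinges, and it satisfies the geometric conclusions above. Fix such a component.

**No hinges.** Here $\Gamma$ is a locally finite union of disjoint circles of diameter one. They cannot be nested, and the exterior of their discs is connected. So $Y$ has one value outside the discs and the other value inside. Each disc has perimeter four times its area. The boundary intensity is therefore $4p$ or $4(1-p)$.

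**Hinges exist.** Let $\mathcal R_\varepsilon$ be the family of rulers with no good hinge of angle below $\varepsilon$. By Lemma 6, every ruler belongs to $\mathcal R_\varepsilon$ for all sufficiently small $\varepsilon$.

Call a hinge *internal* if both its rulers belong to $\mathcal R_\varepsilon$. Let $I_\varepsilon(F)$ be the expected sum of $F$ over internal hinges per unit area, and put $m_\varepsilon=I_\varepsilon(1)$. An internal hinge is bad or has angle at least $\varepsilon$, so $m_\varepsilon<\infty$. As $\varepsilon\downarrow0$, the number $m_\varepsilon$ increases and is eventually positive.

By Lemma 6, a hinge with exactly one ruler in $\mathcal R_\varepsilon$ is bad. By dominated convergence, the intensity $d_\varepsilon$ of such hinges tends to zero. Each ruler has one hinge per unit length. Hence the lines of the first and second rulers in $\mathcal R_\varepsilon$, counted with multiplicity, have length intensities

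$$\ell_1,\ell_2\le m_\varepsilon+d_\varepsilon .$$

We use the mean ergodic theorem in the following form. For a stationary ergodic marked random measure of finite intensity, $R^{-2}$ times the integral of $F(z/R,\text{mark})$ converges in $L^1$ to its mean, whenever $F$ is integrable for the mean measure. This follows from the case of rectangles times mark sets by density.

Let $N_i(R)$ count the rulers of kind $i$ in $\mathcal R_\varepsilon$ whose lines meet $B(0,R)$. The function $(\pi\sqrt{R^2-|z|^2})^{-1}$ has integral one along each chord of this disc, and integral $2R$ over the disc. Thus

$$N_i(R)/(2R)\longrightarrow\ell_i$$

in probability.

Both rulers of $(c,u,w)$ meet $B(0,R)$ exactly when $|c\cdot u^\perp|<R$ and $|c\cdot w^\perp|<R$. These conditions define a rhombus of area $4R^2/\sin\varphi$. Distinct hinges give distinct pairs of rulers, so at most $N_1(R)N_2(R)$ internal hinges satisfy them. Apply the ergodic theorem to the hinges with $\sin\varphi>t$, and then let $t\downarrow0$. This gives

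$$\ell_1\ell_2\ge I_\varepsilon(1/\sin\varphi).$$

By Cauchy–Schwarz,

$$I_\varepsilon(\sin\varphi)\ge\frac{m_\varepsilon^2}{I_\varepsilon(1/\sin\varphi)}\ge\Big(\frac{m_\varepsilon}{m_\varepsilon+d_\varepsilon}\Big)^2\longrightarrow1 .$$

The expected sum of $\sin\varphi$ over all hinges per unit area is therefore at least one. Each hinge contributes length $\varphi>\sin\varphi$, and the total length intensity is finite. Hence that intensity is strictly greater than one. ∎

### A.10 Proofs of Theorem 1 and Corollary 1

**Theorem 1(a).** By Lemma 7, almost every ergodic component has boundary intensity strictly greater than $4p(1-p)$. By Lemma 3, the average over the components equals $4p(1-p)$. This is a contradiction.

**Theorem 1(b).** Slice the ball of diameter one in $\mathbb R^n$ by the planes $\mathbb R^2\times\{z\}$, $z\in\mathbb R^{n-2}$. The slices are discs of diameter $s=\sqrt{1-4|z|^2}$. By Fubini, $h_n$ is the kernel of Theorem 2 for

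$$Q=\big[c_n\,s(1-s^2)^{(n-4)/2}\,\mathbf 1_{0<s<1}\big],$$

where $c_n$ is a normalizing constant. For $n\ge3$, this measure is finite and satisfies Assumption 1. Theorem 2 gives the result for small $p$. Complementing the field replaces $p$ by $1-p$ and preserves the correlation.

**Corollary 1.** For $n\ge3$, restrict the field to a grid of spacing $1/\theta$.

For $n=2$, suppose that grid distributions exist along a sequence with $\theta\to\infty$ and $L/\theta\to\infty$. Centre each grid at the origin, and assign to $x\in\mathbb R^2$ the label of a pixel nearest to $\theta x$. By compactness, these laws on $\{0,1\}^{\mathbb R^2}$ have a weak limit point. It satisfies (1) with $K=h_2$, contradicting Theorem 1(a). ∎
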